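\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Recovering the dual model from its capital injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the dual model, a refraction-reflection strategy pays dividends at rate $\delta$ while the surplus exceeds a level $b$, and injects capital at zero. We ask what the injections reveal about the company. The data is the expected cumulative injection, as a function of time, for a company started at zero. When $\delta$ and $b$ are known, it determines the underlying spectrally positive L\'evy process, and we find exactly what an initial time interval determines. The process is also determined when $b$ is unknown but optimal for a known discount rate, injection cost and $\delta$. If the process has a Gaussian part and jumps of bounded variation, any initial interval determines the process and the strategy together. Without the Gaussian part this can fail. For every $\delta>0$ and all sufficiently small $b$, we construct a dividend-paying company whose injection process has the same law as that of a compound Poisson company with exponential gains that pays no dividends.

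\medskip
\noindent\textbf{Key words:} dual model; capital injection; refracted-reflected L\'evy processes; scale functions; inverse problems.
\end{abstract}

\maketitle

\section{Introduction}

The dual model describes a company with steady expenses and occasional gains: its surplus is a L\'evy process $Y$ without negative jumps. Avanzi et al.\ \cite{AGS} studied dividend barriers for compound Poisson gains, capital injections were added by Avanzi et al.\ \cite{ASW}, and Bayraktar et al.\ \cite{BKY} treated a general spectrally positive process. P\'erez and Yamazaki \cite{PY} solved the problem with injections when the dividend rate may not exceed a constant $\delta$. Their optimal strategy pays at rate $\delta$ above a level $b^*$ and reflects the surplus at zero, and they expressed its cash flows through scale functions. Noba \cite{N} has since extended the optimality result to L\'evy processes with two-sided jumps; see Gu\'erin et al.\ \cite{GMRR} for diffusions.

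These works go from the model to the cash flows. In this paper we go in the opposite direction. Suppose that the injections are supplied by a guarantor who sees nothing else. Can she tell what the business is, and whether dividends are being taken out of it? We write $R_t$ for the capital injected up to time $t$ into a company started at zero, and take as data the \emph{injection curve} $\rho(t)=\E R_t$. Knowing this curve is equivalent to knowing the law of the process $R$.

Two extreme cases are understood. Without dividends, the Laplace transform of $\dd\rho$ is the reciprocal of the inverse Laplace exponent of $Y$, so $\rho$ determines $Y$. Bingham and Pitts \cite{BP} base inference from $M/G/1$ busy periods on the corresponding relation for queues. For two-sided jumps, Kwa\'snicki \cite{Kw} proved a conjecture of Chaumont and Doney \cite{CD}, with the consequence that a L\'evy process which is not nonincreasing is determined by the laws of its running suprema. Without jumps, $R$ is the local time of a diffusion, and Kre\u{\i}n's theory recovers the speed measure in natural scale \cite{KoW}. The analytic counterpart is the Borg--Marchenko theorem, whose local form is due to Simon \cite{S}; see also \cite{GS}.

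With both dividends and jumps, the surplus is neither spatially homogeneous nor reversible, and neither theory applies. There is also a reason to doubt uniqueness, because larger gains might be offset by larger dividends. To our knowledge the question has not been considered, either in risk theory or for the equivalent queues with workload-dependent service speed \cite{BBBK}.

We obtain three groups of results.
\begin{enumerate}
\item If $(\delta,b)$ is known, then $\rho$ determines $Y$. When $Y$ has unbounded variation, any interval $[0,T]$ is enough. When $Y$ has bounded variation and expense rate $c$, the interval $[0,T]$ determines precisely the law of $Y$ with its jumps capped at $cT+\delta(T-b/c)^+$ (Theorem \ref{thm_local}). The whole curve also determines $Y$ if $b$ is unknown but is the optimal level of \cite{PY} for a known discount rate, injection cost and $\delta$ (Theorem \ref{thm_optimal}). These statements hold for every spectrally positive L\'evy process with non-monotone paths.
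\item If $Y$ has a Gaussian part and jumps of bounded variation, then $\rho$ on any interval $[0,T]$ determines $Y$ and the strategy together, with no assumption on the competing spectrally positive process (Theorem \ref{thm_gauss}). The whole curve does the same within the class of L\'evy measures with real-analytic densities (Corollary \ref{cor_analytic}).
\item In general, dividends can be hidden. Take a compound Poisson company with exponential gains that pays no dividends. For every $\delta>0$ and all sufficiently small $b$, another company, with the same expense rate and the same frequency of gains, pays at rate $\delta$ above $b$ and has an injection process with exactly the same law. For large $b$ there is no such company (Theorem \ref{thm_hidden}).
\end{enumerate}
We do not decide whether dividends can be hidden when the jumps have unbounded variation.

Section \ref{sec_prelim} collects what we need about scale functions and the refracted-reflected process. Section \ref{sec_ident} proves the uniqueness results for a general refraction level, and Section \ref{sec_opt} treats the optimal level. Section \ref{sec_hidden} constructs the companies with hidden dividends; the positivity of their L\'evy measures is proved in the appendix.

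\section{Preliminaries}\label{sec_prelim}

\subsection{Spectrally positive L\'evy processes}
Throughout, $Y$ is a L\'evy process with no negative jumps whose paths are not monotone. It starts at $x$ under $\p_x$, and $\p=\p_0$. Its Laplace exponent is
\[
\psi(\theta):=\log\E e^{-\theta Y_1}=\gamma\theta+\frac{\sigma^2}{2}\theta^2+\int_{(0,\infty)}\big(e^{-\theta y}-1+\theta y1_{\{y<1\}}\big)\Pi(\dd y),\quad\theta\ge0 .
\]
Let $c:=\lim_{\theta\to\infty}\psi(\theta)/\theta\in(0,\infty]$. This is finite exactly when $Y$ has bounded variation, and then $Y_t+ct$ is a driftless subordinator.

For $\delta\ge0$, the process $X_t:=Y_t-\delta t$ has exponent $\psi_X(\theta)=\psi(\theta)+\delta\theta$. For $q>0$, let $\varphi(q)$ and $\Phi(q)$ be the unique positive roots of $\psi=q$ and $\psi_X=q$. Since $\psi'(\theta)$ increases to $c$ and is $O(\theta)$, we have, as $q\to\infty$,
\begin{equation}\label{growth}
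q/\varphi(q)\to c,\qquad q/\Phi(q)\to c+\delta,\qquad C^{-1}\sqrt q\le\Phi(q)\le\varphi(q)\le Cq .
\end{equation}
Here and below, $C$ is a positive constant whose value may change. We often omit the argument $q$.

\subsection{Review of scale functions}
The scale function $\W=\W^{(q)}$ of $-Y$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\varphi$. The measure $\W(\dd u)$ includes the mass $\W(0)$ at zero. We use the following facts from \cite[Chapter 8]{K} and \cite{KKR}.
\begin{itemize}
\item[(W1)] On $[0,\infty)$, $e^{-\varphi x}\W(x)$ increases strictly from $1/c$ to $1/\psi'(\varphi)$.
\item[(W2)] $\log\W$ is concave on $(0,\infty)$.
\item[(W3)] $\W^{(q)}(x)$ is given by a power series in $q$ that converges locally uniformly in $(q,x)\in\mathbb C\times[0,\infty)$.
\end{itemize}
Let $\tau_0^-$ and $\tau_a^+$ be the first passage times of $Y$ below $0$ and above $a>0$. For $z>0$, put $Z_z(x):=e^{zx}+(q-\psi(z))\int_0^xe^{z(x-u)}\W(u)\dd u$. Then, for $0\le x\le a$,
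\begin{equation}\label{exit}
\begin{split}
\E_x\big(e^{-q\tau_0^-};\tau_0^-<\tau_a^+\big)&=\frac{\W(a-x)}{\W(a)},\\
\E_x\big(e^{-q\tau_a^++z(a-Y_{\tau_a^+})};\tau_a^+<\tau_0^-\big)&=Z_z(a-x)-Z_z(a)\frac{\W(a-x)}{\W(a)} .
\end{split}
\end{equation}
The first identity is in \cite[Theorem 8.1]{K}. The second follows from Dynkin's formula and the resolvent in \cite[Theorem 8.7]{K}.

\subsection{The refracted-reflected process}
A \emph{model} is a triple $(Y,\delta,b)$ with $\delta\ge0$ and $b>0$. Its surplus is the nonnegative strong Markov process
\[
V_t=Y_t-L_t+R_t,\qquad L_t=\delta\int_0^t1_{\{V_s>b\}}\dd s,\qquad R_t=\sup_{s\le t}(L_s-Y_s)^+,
\]
constructed in \cite{PY} from the refracted process of Kyprianou and Loeffen \cite{KL}. The process $R$ is continuous, and $\dd R$ is carried by $\{V=0\}$. When two models are compared, their objects carry the indices $1$ and $2$. We say that they are \emph{the same} if $Y_1$ and $Y_2$ have the same law, $\delta_1=\delta_2$, and either $b_1=b_2$ or $\delta_1=0$.

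For $q,z>0$, define
\begin{gather*}
\rho(t):=\E R_t,\qquad m(q):=\E\int_0^\infty e^{-qt}\dd R_t=q\int_0^\infty e^{-qt}\rho(t)\dd t,\\
G(\dd u):=\int_0^\infty e^{-qt}\p(V_t\in\dd u)\dd t,\qquad \widehat G(z):=\int_{[0,\infty)}e^{-zu}G(\dd u),\\
H(x):=e^{\Phi x}\Big(1+\delta\Phi\int_0^xe^{-\Phi u}\W(u)\dd u\Big),\quad x\in\mathbb R .
\end{gather*}
In the notation of \cite{PY}, $H=e^{\Phi b}\hat r^{(q)}$. Corollaries 3.5 and 3.1 there give
\begin{gather}
\E_x\int_0^\infty e^{-qt}\dd R_t=\frac{H(b-x)}{H'(b)}\quad(x\ge0),\qquad \frac1m=\frac{H'(b)}{H(b)}=\Phi+\frac{\delta\Phi\W(b)}{H(b)},\label{PY_R}\\
G(\dd u)=m\W(\dd u)-\W(u)\dd u\quad\text{on }[0,b].\label{PY_G}
\end{gather}

\subsection{Processes with the same small jumps}
We write $g(\theta)=\tO(e^{-a\theta})$ if $g(\theta)=O(e^{-a'\theta})$ as $\theta\to\infty$ for every $a'<a$. The next lemma is an immediate consequence of \cite[Lemma 2.5]{GS}, which is Lemma A.2.1 of \cite{S}. We use it in the same way as those papers do, to turn exponential closeness of transforms into local equality.

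\begin{lemma}\label{lem_simon}
Let $a>0$, and let $g$ be a continuous function on $[0,\infty)$ whose Laplace transform $\widehat g$ converges absolutely for large $\theta$. Then $g=0$ on $[0,a]$ if and only if $\widehat g(\theta)=\tO(e^{-a\theta})$.
\end{lemma}

For $a\in(0,\infty]$, let $Y^{[a]}_t:=Y_t-\sum_{s\le t}(\Delta Y_s-a)^+$ be the process with its jumps capped at $a$. For finite $a$, its exponent is
\begin{equation}\label{capped}
\psi^{[a]}(\theta)=\psi(\theta)+\int_{(a,\infty)}(e^{-\theta a}-e^{-\theta y})\Pi(\dd y)=\psi(\theta)+O(e^{-a\theta}).
\end{equation}
We say that $Y_1$ and $Y_2$ \emph{agree below $a$} if $Y_1^{[a]}$ and $Y_2^{[a]}$ have the same law.

\begin{lemma}\label{lem_agree}
Let $0<a<\infty$. Then $Y_1$ and $Y_2$ agree below $a$ if and only if $\psi_1(\theta)-\psi_2(\theta)=\tO(e^{-a\theta})$. In that case $c_1=c_2$, and $\W_1^{(q)}=\W_2^{(q)}$ on $[0,a]$ for every $q>0$.
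\end{lemma}

\begin{proof}
Necessity follows from \eqref{capped}. For sufficiency, put $\Xi(x):=\int(y\wedge a-x)^+\Pi(\dd y)$. For some constant $\mu$,
\[
\psi^{[a]}(\theta)=\mu\theta+\frac{\sigma^2}2\theta^2+\theta^2\int_0^ae^{-\theta x}\Xi(x)\dd x .
\]
Thus $\theta^{-3}\psi^{[a]}(\theta)$ is the Laplace transform of $g(x)=\sigma^2/2+\mu x+\int_0^x\Xi(u)\dd u$, which is $C^1$ on $(0,\infty)$ and affine on $[a,\infty)$. By \eqref{capped} and Lemma \ref{lem_simon}, $g_1=g_2$ on $[0,a]$, and hence everywhere. The equality $c_1=c_2$ is clear. Finally, apply Lemma \ref{lem_simon} to $\W_1-\W_2$, whose transform is $(\psi_2-\psi_1)/((\psi_1-q)(\psi_2-q))$.
\end{proof}

\section{Identification from capital injections}\label{sec_ident}

\subsection{Basic identities}
We first check that nothing is lost in passing from the law of $R$ to its mean.

\begin{lemma}\label{lem_law}
Under $\p$, the processes $R_1$ and $R_2$ have the same law if and only if $\rho_1=\rho_2$ on $[0,\infty)$.
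\end{lemma}

\begin{proof}
Let $S_r:=\inf\{t:R_t>r\}$. On $\{S_r<\infty\}$ we have $R_{S_r}=r$ and, by right-continuity, $V_{S_r}=0$. By the strong Markov property, $S$ is a possibly killed subordinator. Since $m(q)=\int_0^\infty\E e^{-qS_r}\dd r$, its Laplace exponent is $1/m$. Thus $\rho$ determines the law of $S$ and of its inverse $R$. The converse is trivial.
\end{proof}

\begin{remark}
Suppose that two companies start from arbitrary nonnegative capitals and that their injection processes have the same law. Restarting both at the first injection shows that $\rho_1=\rho_2$. The uniqueness results below therefore apply to them as well.
\end{remark}

The next identity will be used in most of our proofs.

\begin{lemma}\label{lem_KW}
For $q,z>0$,
\begin{align}
(q-\psi(z))\widehat G(z)&=1-zm+\delta z\int_{(b,\infty)}e^{-zu}G(\dd u),\label{KW1}\\
(q-\psi_X(z))\widehat G(z)&=1-zm-\delta z\int_{[0,b]}e^{-zu}G(\dd u).\label{KW2}
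\end{align}
Moreover, $G$ charges every nonempty open subinterval of $(0,b)$, and
\begin{equation}\label{m_bound}
0\le m-1/\varphi\le\delta q^{-1}e^{-b\varphi}.
\end{equation}
\end{lemma}

\begin{proof}
The Kella--Whitt martingale \cite{KW} for $e^{-zV}$ gives
\[
\E e^{-zV_t}=1+\int_0^t\E\big[(\psi(z)+\delta z1_{\{V_s>b\}})e^{-zV_s}\big]\dd s-z\rho(t).
\]
Integrating against $qe^{-qt}\dd t$ yields \eqref{KW1}, and subtracting $\delta z\widehat G(z)$ yields \eqref{KW2}. Setting $z=\varphi$ in \eqref{KW1} gives \eqref{m_bound}. By \eqref{PY_G} and \eqref{m_bound}, we have $G(\dd u)\ge\varphi^{-1}e^{\varphi u}\,\dd\big(e^{-\varphi u}\W(u)\big)$ on $(0,b)$, and (W1) completes the proof.
\end{proof}

Whatever the two strategies are, the injections reveal the small jumps.

\begin{lemma}\label{lem_below}
If two models satisfy $\rho_1=\rho_2$ on $[0,T]$, where $T>0$, then $c_1=c_2=:c$, and $Y_1$ and $Y_2$ agree below $a:=cT\wedge b_1\wedge b_2$.
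\end{lemma}

\begin{proof}
We have $m_1-m_2=\tO(e^{-Tq})$. By \eqref{m_bound} and \eqref{growth}, for large $q$,
\begin{equation}\label{phi_diff}
|\varphi_1-\varphi_2|\le Cq^2\big(|m_1-m_2|+e^{-b_1\varphi_1}+e^{-b_2\varphi_2}\big).
\end{equation}
The right-hand side tends to zero, so $c_1=c_2$. Now use $\theta=\varphi_1(q)$ as the variable. Then $q/\theta\to c$, $q=O(\theta^2)$ and $\varphi_2=\theta+o(1)$, so the right-hand side of \eqref{phi_diff} is $\tO(e^{-a\theta})$. Hence
\[
\psi_2(\theta)-\psi_1(\theta)=\psi_2(\varphi_1)-\psi_2(\varphi_2)=O(\theta)|\varphi_1-\varphi_2|=\tO(e^{-a\theta}),
\]
and Lemma \ref{lem_agree} applies.
\end{proof}

\subsection{The case of a known strategy}
Define
\[
\ell(T):=cT+\delta(T-b/c)^+,\quad T>0,
\]
with $\ell(T)=\infty$ if $c=\infty$. For finite $c$, this is the highest level from which the surplus can reach zero within time $T$.

\begin{theorem}\label{thm_local}
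Consider two models with the same $\delta$ and $b$. Let $0<T<\infty$, and compute $\ell(T)$ with $c=c_1$. Then $\rho_1=\rho_2$ on $[0,T]$ if and only if $Y_1$ and $Y_2$ agree below $\ell(T)$. In particular, if $\rho_1=\rho_2$ on $[0,\infty)$, then $Y_1$ and $Y_2$ have the same law.
\end{theorem}

\begin{proof}
Either condition implies $c_1=c_2$. By Lemma \ref{lem_simon}, the first is equivalent to $m_1-m_2=\tO(e^{-Tq})$.

(i) Suppose $cT\le b$, so that $\ell(T)=cT$. Lemma \ref{lem_below} gives one implication. Conversely, if the processes agree below $cT$, then
\[
\psi_2(\varphi_1)-\psi_2(\varphi_2)=\psi_2(\varphi_1)-\psi_1(\varphi_1)=\tO(e^{-Tq}).
\]
As $\psi_2'\to c>0$, we get $\varphi_1-\varphi_2=\tO(e^{-Tq})$. Since $b/c\ge T$, the bound \eqref{m_bound} gives the same estimate for $m_1-m_2$.

(ii) Suppose $cT>b$. Either condition implies agreement below $b$, so we may assume that $\W_1=\W_2=:\W$ on $[0,b]$. Put $z=\Phi_2(q)$. At this point the left-hand side of \eqref{KW2} vanishes for the second model, and equals $(\psi_2(z)-\psi_1(z))\widehat G_1(z)$ for the first. Subtracting and using \eqref{PY_G},
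\begin{equation}\label{difference}
(\psi_2(z)-\psi_1(z))\,\widehat G_1(z)=(m_2-m_1)\,zN,\qquad N:=1+\delta\int_{[0,b]}e^{-zu}\W(\dd u).
\end{equation}

We estimate the positive factors as $q\to\infty$. For every $\varepsilon>0$,
\[
e^{-z\varepsilon}\,qG_1[0,\varepsilon]\le q\widehat G_1(z)\le1,
\]
and $qG_1[0,\varepsilon]\to1$ because the surplus is right-continuous and starts at zero. Hence $\log\widehat G_1(z)=o(z)$. Next, $N=1+\delta e^{-zb}\W(b)+\delta z\int_0^be^{-zu}\W(u)\dd u$, so (W1) gives
\[
1+\delta c^{-1}e^{(\varphi_2-z)b}\le N\le1+C(1+z)e^{(\varphi_2-z)b}.
\]

If $c<\infty$, then $q/z\to c+\delta$ and $\log N=\delta bz/c+o(z)$ by \eqref{growth}. By \eqref{difference}, the estimate $m_1-m_2=\tO(e^{-Tq})$ is then equivalent to $\psi_1(z)-\psi_2(z)=\tO(e^{-az})$ with
\[
a=(c+\delta)T-\delta b/c=\ell(T).
\]
Lemma \ref{lem_agree} finishes this case.

If $c=\infty$, then $z=o(q)$ and $\log N=o(q)$. The first condition and \eqref{difference} give $\psi_1(z)-\psi_2(z)=O(e^{-Tq/2})$, which is $O(e^{-az})$ for every $a$. The processes thus agree below every finite level, and so have the same law. The converse is trivial.
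\end{proof}

\begin{remark}
For $\delta=0$ we have $m=1/\varphi$, and the last assertion of Theorem \ref{thm_local} reduces to the fact that $\varphi$ determines $\psi$.
\end{remark}

\subsection{The case of a known L\'evy process}

\begin{proposition}\label{prop_known}
Suppose that two models have the same L\'evy process, with $\Pi(0,\varepsilon)>0$ for every $\varepsilon>0$. If $\rho_1=\rho_2$ on $[0,\infty)$, then the models are the same.
\end{proposition}

\begin{proof}
We first show that, in either model and for $0<u<v$, there is an $n$ such that
\begin{equation}\label{poly}
G(u,v)\ge C^{-1}q^{-n-1}\quad\text{for large }q.
\end{equation}
Choose $y\in(0,v-u)$ in the support of $\Pi$ and $n\ge1$ with $ny\in(u,v)$. Then choose a compact interval $A$ with $y$ in its interior and $nA\subset(u,v)$. Write $Y=Y'+Y''$, where $Y''$ sums the jumps with sizes in $A$. Since $Y''$ is nondecreasing,
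\[
|V_t-Y''_t|\le2\delta t+2\sup_{s\le t}|Y'_s| .
\]
This bound is independent of $Y''$ and tends to zero with $t$. On considering the event that $Y''$ has exactly $n$ jumps by time $t$, we get $\p(u<V_t<v)\ge C^{-1}t^n$ for small $t$. This proves \eqref{poly}.

Assume $b_1\le b_2$ and put $z=\Phi_1(q)$. By \eqref{PY_G}, $G_1=G_2$ on $[0,b_1]$. Combining \eqref{KW2} for the first model with \eqref{KW1} for the second, and using $q-\psi(z)=\delta_1z$,
\[
\delta_1\int_{(b_1,\infty)}e^{-zu}G_2(\dd u)=\delta_2\int_{(b_2,\infty)}e^{-zu}G_2(\dd u).
\]
If $\delta_1>0$ and $b_1<b_2$, the left-hand side is at least $C^{-1}q^{-n-1}e^{-z(b_1+b_2)/2}$ and the right-hand side is $O(e^{-zb_2})$. This contradicts \eqref{growth}. Hence $\delta_1=0$ or $b_1=b_2$. In both cases $\delta_1=\delta_2$, because the integrals are positive.
\end{proof}

\begin{corollary}\label{cor_analytic}
Suppose that $\Pi_1$ and $\Pi_2$ are nonzero and have real-analytic densities on $(0,\infty)$. If $\rho_1=\rho_2$ on $[0,\infty)$, then the models are the same.
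\end{corollary}

\begin{proof}
By Lemma \ref{lem_below}, the processes agree below $b_1\wedge b_2$. Analyticity gives $\Pi_1=\Pi_2$, and then \eqref{capped} gives $\psi_1=\psi_2$. A nonzero analytic density cannot vanish on an interval, so Proposition \ref{prop_known} applies.
\end{proof}

This covers phase-type, gamma and tempered stable jumps. Note that the hypothesis is imposed on both models.

\subsection{The case of a Gaussian part}
In the next theorem, nothing is assumed about the second model.

\begin{theorem}\label{thm_gauss}
Suppose that $\sigma_1>0$ and $\int(1\wedge y)\Pi_1(\dd y)<\infty$. If $\rho_1=\rho_2$ on $[0,T]$ for some $T>0$, then the models are the same.
\end{theorem}

In inverse spectral theory, singularities of a potential can be read from the asymptotics of its Weyl function \cite{S}. We show that the jump of the drift at $b$ can be read in the same way from $1/m$. It produces an oscillation that jumps of bounded variation neither damp nor imitate.

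\begin{proposition}\label{prop_echo}
Suppose that $\int(1\wedge y)\Pi(\dd y)<\infty$ and
\begin{equation}\label{normal}
\psi(\theta)=\theta^2+\mu\theta-\int_{(0,\infty)}(1-e^{-\theta y})\Pi(\dd y).
\end{equation}
For $k_0$ large enough, $k\mapsto1/m(k^2-\mu^2/4)$ extends analytically from $(k_0,\infty)$ to $\{\re k>k_0\}$. As $|k|\to\infty$ in this half-plane,
\begin{equation}\label{echo}
\frac1{m(k^2-\mu^2/4)}=k-\frac\mu2-\frac\delta2e^{-2bk}+o(1).
\end{equation}
\end{proposition}

\begin{proof}
Put $q=k^2-\mu^2/4$, $\overline\Pi(y):=\Pi(y,\infty)$ and $h(z):=\int_0^\infty e^{-zy}\overline\Pi(y)\dd y$. Then $\psi(z)=z^2+\mu z-zh(z)$ for $\re z>0$. Since $e^{-y}\overline\Pi(y)$ is integrable, the Riemann--Lebesgue lemma gives $h(z)\to0$ as $|z|\to\infty$ in $\{\re z\ge1\}$.

(i) We first continue $\Phi$. For $z=k-(\mu+\delta)/2+s$ we have $\psi_X(z)-q=2ks+o(|k|)$, uniformly in $|s|\le1$. By Rouch\'e's theorem, for $\re k>k_0$ there is exactly one root with $|s|<1$. It is analytic in $k$, and $s\to0$ as $|k|\to\infty$. For real $k$ the root $z$ is real and positive, so it equals $\Phi(q)$. Therefore
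\begin{equation}\label{Phi_exp}
\Phi=k-(\mu+\delta)/2+o(1).
\end{equation}

(ii) Next we estimate $\W$. The function $W_0(x):=k^{-1}e^{-\mu x/2}\sinh(kx)$ has Laplace transform $1/(\theta^2+\mu\theta-q)$. Comparing transforms gives
\[
\W=W_0+W_0'*\overline\Pi*\W
\]
for large real $k$, and (W3) extends this to complex $k$. Hence $f_k(x):=2ke^{-kx}\W(x)$ satisfies
\[
f_k(x)=e^{-\mu x/2}(1-e^{-2kx})+(M_k*f_k)(x),
\]
where, uniformly for $x\in[0,b]$,
\[
M_k(x)=\frac12\int_0^xe^{-\mu(x-y)/2}\big(e^{-ky}+e^{-k(2x-y)}\big)\overline\Pi(y)\dd y+O(1/|k|).
\]
Both exponentials containing $k$ have modulus at most one. Approximating $\overline\Pi$ in $L^1[0,b]$ by a $C^1$ function and integrating by parts, we see that $\sup_{[0,b]}|M_k|\to0$. Consequently $f_k(x)=e^{-\mu x/2}(1-e^{-2kx})+o(1)$ uniformly on $[0,b]$.

(iii) By (i) and (ii), uniformly on $[0,b]$,
\[
A(x):=\delta\Phi e^{-\Phi x}\W(x)=\frac\delta2e^{\delta x/2}(1-e^{-2kx})+o(1).
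\]
Thus $1+\int_0^bA(x)\dd x=e^{\delta b/2}+o(1)$, which does not vanish if $k_0$ is large enough. By \eqref{PY_R},
\[
\frac1m=\Phi+\frac{A(b)}{1+\int_0^bA(x)\dd x}.
\]
This formula provides the continuation, and with \eqref{Phi_exp} it gives \eqref{echo}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_gauss}]
By Lemma \ref{lem_below}, the processes agree below $b_1\wedge b_2$. After a common change of the monetary unit, both exponents therefore have the form \eqref{normal}, with the same $\mu$. By Proposition \ref{prop_echo},
\[
D(k):=\frac1{m_1(k^2-\mu^2/4)}-\frac1{m_2(k^2-\mu^2/4)}
\]
is bounded and analytic on a half-plane $\{\re k\ge k_1\}$ with $k_1>0$. By Fourier inversion, $k^{-2}D(k)$ is the Laplace transform of a continuous function of at most exponential growth. For real $k$ we have $D(k)=O(e^{-Tk^2/2})$. Lemma \ref{lem_simon}, applied with every $a$, shows that $D\equiv0$.

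It follows from \eqref{echo} that $\delta_1-\delta_2e^{-2(b_2-b_1)k}\to0$ along $k=k_1+i\omega$ as $\omega\to\infty$. If $b_1=b_2$, then $\delta_1=\delta_2$. If $b_1\ne b_2$, the exponential is a nonconstant periodic function of $\omega$, so $\delta_1=\delta_2=0$ and the levels play no role. In either case Theorem \ref{thm_local} applies, with $\ell(T)=\infty$.
\end{proof}

\section{On the injections of an optimally managed company}\label{sec_opt}

Fix a discount rate $q>0$, a unit cost of injection $\beta>1$ and a bound $\delta>0$ on the dividend rate. By Lemma 4.1 and Theorem 4.1 of \cite{PY}, the expected discounted value of dividends less injection costs is maximized by the refraction-reflection strategy whose level $b^*>0$ is the unique solution of
\begin{equation}\label{bstar}
H(b^*)=\beta .
\end{equation}
This level depends on $Y$, so the observer does not know it and Theorem \ref{thm_local} does not apply directly. Section \ref{sec_hidden} will show that $\rho$ and $\delta$ alone do not determine the level. Optimality supplies the missing information.

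\begin{theorem}\label{thm_optimal}
Let $Y_1$ and $Y_2$ be spectrally positive L\'evy processes with non-monotone paths, each controlled by its optimal refraction-reflection strategy for the same $(q,\beta,\delta)$. If $\rho_1=\rho_2$ on $[0,\infty)$, then $Y_1$ and $Y_2$ have the same law.
\end{theorem}

\begin{proof}
Let $b_1$ and $b_2$ be the optimal levels. By Theorem \ref{thm_local} and symmetry, it suffices to rule out $b_1<b_2$. Suppose that this inequality holds. Write $m=m_1=m_2$ and $\W=\W_2$. Lemmas \ref{lem_below} and \ref{lem_agree} and formula \eqref{PY_G} give $\W_1=\W$ and $G_1=G_2$ on $[0,b_1]$.

Put $p_i(x):=H_i(b_i-x)$. By \eqref{bstar} and \eqref{PY_R},
\begin{equation}\label{contact}
p_1(0)=p_2(0)=\beta,\qquad p_1'(0)=p_2'(0)=-\beta/m .
\end{equation}
We contradict this by an argument in the spirit of Hopf's boundary lemma.

(i) Let $z=\Phi_1$. Subtracting \eqref{KW2} for the first model from \eqref{KW2} for the second,
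\[
(q-\psi_2(z)-\delta z)\widehat G_2(z)=-\delta z\int_{(b_1,b_2]}e^{-zu}G_2(\dd u).
\]
The right-hand side is negative by Lemma \ref{lem_KW}. Hence $\varepsilon:=\psi_2(z)+\delta z-q>0$, and so $z>\Phi_2$. It follows that
\begin{equation}\label{above}
p_2(y)\ge e^{\Phi_2(b_2-y)}\ge e^{z(b_1-y)},\quad y\ge b_1 .
\end{equation}

(ii) Let $J(x):=\int_0^xe^{z(x-u)}\W(u)\dd u$ and $\chi(x):=\W(b_1-x)/\W(b_1)$. On $[0,b_1]$ we have $H_1(x)=e^{zx}+\delta zJ(x)$, so the function $Z_z$ of the process $Y_2$ equals $H_1-\varepsilon J$ there.

By \eqref{PY_R}, $p_2(x)$ is a constant multiple of the expected discounted injections of the second company started at $x$. That company pays no dividends and receives no capital before its surplus leaves $[0,b_1]$. The strong Markov property at the exit time, together with \eqref{above} and \eqref{exit}, gives
\[
p_2(x)\ge\beta\chi(x)+Z_z(b_1-x)-Z_z(b_1)\chi(x),\quad0\le x\le b_1 .
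\]
Since $H_1(b_1)=\beta$, this reads
\begin{equation}\label{hopf}
p_2(x)-p_1(x)\ge\varepsilon\big[J(b_1)\chi(x)-J(b_1-x)\big].
\end{equation}

(iii) Both sides of \eqref{hopf} vanish at $x=0$. Let $\nu$ be the left derivative of $\log\W$ at $b_1$. The right derivative of the bracket at zero is
\[
J'(b_1)-\nu J(b_1)=\int_{[0,b_1]}e^{z(b_1-u)}\big(\W(\dd u)-\nu\W(u)\dd u\big).
\]
By (W2), the measure in this integral is nonnegative. It is not zero, since otherwise $\W(0)=0$ and $\W'=\nu\W$, which would force $\W=0$ on $[0,b_1]$. Thus \eqref{hopf} gives $p_2'(0)>p_1'(0)$, contrary to \eqref{contact}.
\end{proof}

\begin{remark}
Optimality can be replaced by one observation of the dividends. Suppose that two models have the same $\delta>0$ and the same injection curve, and that $b_1<b_2$. As above, $G_1=G_2$ on $[0,b_1]$, so their expected discounted dividends differ by $\delta G_2(b_1,b_2]>0$. Hence $\rho$, $\delta$ and the value of $\E\int_0^\infty e^{-qt}\dd L_t$ at a single $q>0$ determine the model.
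\end{remark}

\section{Examples with hidden dividends}\label{sec_hidden}

We finish with the classical dual model
\[
\widetilde Y_t=-ct+\sum_{n=1}^{N_t}E_n .
\]
Here $c>0$, $(N_t)$ is a Poisson process with rate $\lambda>0$, and the $E_n$ are independent exponential variables with parameter $\alpha>0$, independent of $(N_t)$. If no dividends are paid, the injection process is $\widetilde R_t=\sup_{s\le t}(-\widetilde Y_s)$.

\begin{theorem}\label{thm_hidden}
Fix $c,\lambda,\alpha,\delta>0$.
\begin{itemize}
\item[(i)] For every sufficiently small $b>0$, there is a model $(Y,\delta,b)$ whose injection process has the same law as $\widetilde R$. The process $Y$ is compound Poisson with drift $-c$ and jump rate $\lambda$. Its jumps have a strictly positive density and a finite exponential moment.
\item[(ii)] For every sufficiently large $b$, no model $(Y,\delta,b)$ has an injection process with this law.
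\end{itemize}
\end{theorem}

By changing the units of money and time, we assume that $c=\alpha=1$. Then $\widetilde\psi(s)=s-\lambda+\lambda/(1+s)$ and $\widetilde m=1/\widetilde\varphi$. Put $K:=1+\delta$.

\subsection{Candidate L\'evy measure}
By Lemma \ref{lem_below}, the process $Y$ must agree with $\widetilde Y$ below $b$. That is, it has drift $-1$, and its L\'evy measure has total mass $\lambda$ and density $\lambda e^{-y}$ on $(0,b)$. What remains to be found is
\[
Q_Y(z):=e^{(1+z)b}\int_{[b,\infty)}e^{-zy}\Pi(\dd y).
\]
For complex $w\ne0$ and $z\ne-1$, define
\[
I(w,z):=\int_0^be^{(\lambda/w-1-z)u}\dd u,\qquad Q(w,z):=\frac{\lambda}{1+z}\Big(1-\frac{\delta z}{w}e^{\lambda b/w}\Big),
\]
and consider the equation
\begin{equation}\label{curve}
w=1+Kz+\frac{\delta\lambda z}{w}I(w,z).
\end{equation}

\begin{lemma}\label{lem_algebra}
Suppose that $Y$ agrees with $\widetilde Y$ below $b$.
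\begin{itemize}
\item[(i)] If $z>0$ and $w>1$ satisfy \eqref{curve}, then
\[
\psi_X(z)-\widetilde\psi(w-1)=e^{-(1+z)b}\big(Q_Y(z)-Q(w,z)\big).
\]
\item[(ii)] Let $q>0$ and $w=1+\widetilde\varphi(q)$. Then $m(q)=\widetilde m(q)$ if and only if $z=\Phi(q)$ solves \eqref{curve}. In that case it is the only positive solution.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Lambda=\lambda/w$ and $I=I(w,z)$.

(i) We have
\[
\psi_X(z)=Kz-\lambda+\frac{\lambda(1-e^{-(1+z)b})}{1+z}+e^{-(1+z)b}Q_Y(z).
\]
Multiplying \eqref{curve} by $\Lambda$ gives $\lambda=\Lambda(1+z)+\delta z\Lambda(1+\Lambda I)$. Also $e^{(\Lambda-1-z)b}=1+(\Lambda-1-z)I$. Hence
\[
\frac{\lambda(1-e^{-(1+z)b})}{1+z}+e^{-(1+z)b}Q(w,z)=\frac{\lambda-\delta z\Lambda e^{(\Lambda-1-z)b}}{1+z}=\Lambda+\delta z\Lambda I .
\]
Adding $Kz-\lambda$ and using \eqref{curve} again gives $w-1-\lambda+\Lambda=\widetilde\psi(w-1)$, as required.

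(ii) Let $\theta=w-1$, and let $\widetilde\W$ be the $q$-scale function of $-\widetilde Y$. The measure $\widetilde\W(\dd u)-\theta\widetilde\W(u)\dd u$ has Laplace transform
\[
\frac{s-\theta}{\widetilde\psi(s)-\widetilde\psi(\theta)}=1+\frac{\Lambda}{s+1-\Lambda}.
\]
It thus consists of a unit mass at zero and the density $\Lambda e^{(\Lambda-1)u}$. By Lemma \ref{lem_agree}, $\W=\widetilde\W$ on $[0,b]$. After substituting \eqref{PY_G}, the right-hand side of \eqref{KW2} is a strictly decreasing affine function of $m$. Its value at $m=1/\theta$ is
\[
\theta^{-1}\big(w-1-Kz-\delta z\Lambda I\big).
\]
The left-hand side of \eqref{KW2} vanishes for $z=\Phi(q)$ and for no other $z>0$. Both claims follow.
\end{proof}

\subsection{Verification}
The lemma tells us to solve \eqref{curve} for $w$ and to take $Q_Y(z)=Q(w(z),z)$. The difficulty is to show that this function is the Laplace transform of a positive measure.

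\begin{lemma}\label{lem_positive}
Let $b$ be sufficiently small. Then \eqref{curve} has a real solution $w(z)$ for every $z\ge0$, with $w(z)\to\infty$ as $z\to\infty$, such that
\[
Q(w(z),z)=\int_0^\infty e^{-zy}g(y)\dd y,\quad z\ge0,
\]
for a continuous function $g$ satisfying $0<g(y)\le Ce^{-y/(2K)}$.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_hidden}]
(i) Let $Y$ have drift $-1$ and L\'evy measure
\[
\Pi(\dd y)=\big(\lambda e^{-y}1_{\{y<b\}}+e^{-b}g(y-b)1_{\{y\ge b\}}\big)\dd y .
\]
Since $\int_0^\infty g(y)\dd y=Q(w(0),0)=\lambda$, the total mass is $\lambda$. So $Y$ agrees with $\widetilde Y$ below $b$, and $Q_Y(z)=Q(w(z),z)$. Take $q$ large and $z=\Phi(q)$. Lemma \ref{lem_algebra}(i) gives $\widetilde\psi(w(z)-1)=q$, that is, $w(z)=1+\widetilde\varphi(q)$. By Lemma \ref{lem_algebra}(ii), $m(q)=\widetilde m(q)$. As this holds for all large $q$, the injection curves coincide, and Lemma \ref{lem_law} applies.

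(ii) Suppose that such a model exists. Then $Y$ agrees with $\widetilde Y$ below $b$. Take $z=\Phi(1)$ and $w=1+\widetilde\varphi(1)$. The two parts of Lemma \ref{lem_algebra} give $Q(w,z)=Q_Y(z)>0$, that is, $\delta ze^{\lambda b/w}<w$. Also $z\ge1/K$, because $\psi_X(z)\le Kz$. Therefore
\[
b<\frac w\lambda\log\frac{Kw}{\delta},
\]
and $w$ does not depend on $b$.
\end{proof}

The company with hidden dividends may even be behaving optimally.

\begin{corollary}\label{cor_hidden}
Fix $c,\lambda,\alpha,\delta,q>0$. For every $\beta>1$ sufficiently close to $1$, there is a process $Y$ whose optimal refraction-reflection strategy for $(q,\beta,\delta)$ has an injection process with the law of $\widetilde R$.
\end{corollary}

\begin{proof}
For small $b$, let $z_b$ be the value of $\Phi(q)$ in the model of Theorem \ref{thm_hidden}(i). By Lemma \ref{lem_algebra}(ii), it is the unique positive solution of \eqref{curve} with $w=1+\widetilde\varphi(q)$. It lies in the compact interval $[q/K,w]$, and hence depends continuously on $b$. Consequently
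\[
H(b)=e^{z_bb}\Big(1+\delta z_b\int_0^be^{-z_bu}\widetilde\W(u)\dd u\Big)
\]
is continuous in $b$, exceeds $1$, and tends to $1$ as $b\downarrow0$. Choose $b$ with $H(b)=\beta$ and use \eqref{bstar}.
\end{proof}

\begin{remark}
These examples show that several of our hypotheses cannot be dropped. Varying $\delta$ in Corollary \ref{cor_hidden} shows that $\delta$ must be known in Theorem \ref{thm_optimal}, and varying $\beta$ shows the same for $\beta$. Theorem \ref{thm_hidden} shows that Theorem \ref{thm_gauss} fails without a Gaussian part, even if the whole curve is given. It also shows that analyticity of only one density is not enough in Corollary \ref{cor_analytic}.
\end{remark}

\begin{remark}
In queueing terms, $V$ is a workload and $R/c$ is the cumulative idle time. Theorem \ref{thm_hidden} then says that, for every $M/M/1$ queue, the sequence of idle and busy periods has the same law as in some $M/G/1$ queue whose server speeds up above a workload threshold.
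\end{remark}

\appendix

\section{Proof of Lemma \ref{lem_positive}}\label{app}

For $b=0$ we would have $w=1+Kz$ and $Q=\lambda/(1+Kz)$. We show that, for small $b$, the contribution of the pole at $-1/K$ becomes a positive mixture of real exponentials, and that this mixture dominates the remainder.

Fix $\eta\in(1/K,1)$, and put
\[
\zeta:=1+Kz,\qquad\epsilon:=\sqrt{\delta\lambda b/K}.
\]
Throughout, $b$ is sufficiently small, and the constants in $O(\cdot)$ depend only on $\delta$, $\lambda$ and $\eta$.

\emph{Step 1: solving \eqref{curve} away from the pole.}
Let $\Omega:=\{z:\re z>-1,\ |\zeta|>3\epsilon\}$. If $z\in\Omega$ and $|w-\zeta|\le|\zeta|/2$, then $|\lambda b/w|=O(\epsilon)$, so $|I(w,z)|\le2b$. Hence
\begin{equation}\label{rouche}
\Big|\frac{\delta\lambda z}{w}I(w,z)\Big|\le4\epsilon^2\,\frac{1+|\zeta|}{|\zeta|}\le\Big(\frac49+\frac{4\epsilon}3\Big)|\zeta|<\frac{|\zeta|}2 .
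\end{equation}
By Rouch\'e's theorem, \eqref{curve} has exactly one solution $w(z)$ with $|w-\zeta|<|\zeta|/2$. It is analytic on $\Omega$, real for real $z$, and tends to $+\infty$ as $z\to+\infty$.

Write $Q(z):=Q(w(z),z)$. By \eqref{rouche}, on the set where $\re z\ge-\eta$ and $|\zeta|\ge1\wedge(K\eta-1)$, we have $w-\zeta=O(b)$ and
\begin{equation}\label{remainder}
Q(z)-\frac\lambda\zeta=\frac{\lambda\delta z}{1+z}\Big(\frac1\zeta-\frac{e^{\lambda b/w}}{w}\Big)=O\big(b|\zeta|^{-2}\big).
\end{equation}
It follows that, for $\re z>0$, $Q$ is the Laplace transform of the real continuous function
\[
g(y):=\frac\lambda Ke^{-y/K}+\frac1{2\pi i}\int_{\re z=0}e^{zy}\Big(Q(z)-\frac\lambda\zeta\Big)\dd z,\quad y\ge0 .
\]
Move the line of integration to $\re z=-\eta$. The residue of $\lambda e^{zy}/\zeta$ cancels the first term, and \eqref{remainder} gives, uniformly in $y\ge0$,
\begin{equation}\label{loop}
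g(y)=\frac1{2\pi i}\oint_{\mathcal C}e^{zy}Q(z)\dd z+O(b)e^{-\eta y}.
\end{equation}
Here $\mathcal C$ is any closed curve in $\Omega$ that winds once counterclockwise around the removed disc.

\emph{Step 2: a change of variable near the pole.}
Let $\mathcal A:=\{1/5<|\omega|<5\}$. Substituting $w=\epsilon\omega$ and $\zeta=\epsilon\xi$ turns \eqref{curve} into
\[
\xi=\omega+\frac{1-\epsilon\xi}{\omega}\cdot\frac{I(w,z)}{b}.
\]
For $\omega\in\mathcal A$ and $|\xi-\omega-1/\omega|\le1$, we have $I/b=1+O(\epsilon)$. By Rouch\'e's theorem, there is a unique solution $\xi(\omega)$ in this disc, and it is analytic on $\mathcal A$. Put
\[
z(\omega):=\frac{\epsilon\xi(\omega)-1}{K},\qquad P(\omega):=\frac\epsilon\lambda Q(\epsilon\omega,z(\omega)).
\]
Both $1+z(\omega)$ and $-\delta z(\omega)$ equal $\delta/K+O(\epsilon)$. Therefore, uniformly on $\mathcal A$,
\begin{equation}\label{joukowski}
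\xi(\omega)=\omega+1/\omega+O(\epsilon),\qquad P(\omega)=1/\omega+O(\epsilon).
\end{equation}
Both functions commute with complex conjugation.

On $|\omega|=4$ we have $|\xi|>3$ and $|\omega-\xi|<|\xi|/2$. So $z(\omega)\in\Omega$ there, and the uniqueness in Step 1 gives $w(z(\omega))=\epsilon\omega$. The image of this circle winds once around the removed disc. Taking it as $\mathcal C$, the first term of \eqref{loop} becomes $(\lambda/K)F(y)$, where
\[
F(y):=\frac1{2\pi i}\oint_{|\omega|=4}e^{yz(\omega)}P(\omega)\xi'(\omega)\dd\omega .
\]
By \eqref{joukowski} and Cauchy's estimate, $F(0)=1+O(\epsilon)$.

\emph{Step 3: positivity.}
Each error term in \eqref{joukowski} has a Laurent series with real coefficients of size $O(\epsilon5^{-|n|})$. The trigonometric polynomial $\sin(nt)/\sin t$ is bounded by $|n|$, and its derivative by $n^2$. Hence, in the $C^1$ norm on $(r,t)\in[1/2,2]\times[0,\pi]$,
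\[
\frac{\im\xi(re^{it})}{\sin t}=r-\frac1r+O(\epsilon),\qquad\frac{\im P(re^{it})}{\sin t}=-\frac1r+O(\epsilon).
\]
By the implicit function theorem, there is a $C^1$ arc $\omega(t)=r(t)e^{it}$, $0\le t\le\pi$, with $r(t)=1+O(\epsilon)$, along which $x(t):=\xi(\omega(t))$ is real. Moreover, $\im P(\omega(t))<0$ for $0<t<\pi$.

On $1/2\le|\omega|\le2$ we have $\xi'(\omega)=1-\omega^{-2}+O(\epsilon)$. By Rouch\'e's theorem, $\xi'$ has exactly two zeros there, one near $1$ and one near $-1$. By symmetry both are real. Thus $x'(t)\ne0$ on $(0,\pi)$. Since $x(0)$ is close to $2$ and $x(\pi)$ is close to $-2$, we have $x'(t)<0$ there.

Deform the circle $|\omega|=4$ to this arc and its mirror image. This gives
\[
F(y)=\frac1\pi\int_0^\pi e^{yz(\omega(t))}\,\im P(\omega(t))\,x'(t)\,\dd t .
\]
The weight $\pi^{-1}\im P(\omega(t))\,x'(t)$ is positive on $(0,\pi)$, and its integral is $F(0)=1+O(\epsilon)$. The exponent $z(\omega(t))=-1/K+O(\epsilon)$ is real and lies in $(-\eta,-1/(2K))$. Substituting in \eqref{loop}, we obtain for small $b$
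\[
\frac{\lambda}{2K}e^{-\eta y}\le g(y)\le\frac{2\lambda}{K}e^{-y/(2K)},\quad y\ge0 .
\]
The Laplace transform identity extends to $z=0$ by continuity. \qed

\end{document}
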